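# From biased samples to mixtures: A rate-sharp uncertainty principle for estimating and demixing in continuous models with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov and Härdle (2007) observed in examples that the better a mixture can be estimated, the worse it can be demixed. We prove this for every model in which the sampling density is continuous in the mixing density and likelihood ratios are uniformly bounded. Let the mixing density range over a Hölder class of smoothness $s$ on $[0,1]^d$, bounded away from zero. If $D_n/n$ is the minimax squared Hellinger risk for the mixture and $r_n$ is the minimax $L_1$ risk of demixing, then $(1+D_n)^{s/d}r_n\ge c$ for every $n$. The constant depends only on the class and the likelihood ratio bound. This covers ordinary mixtures with any kernel, and the nonlinear pricing kernel model with any inverse utilities whose slopes are bounded away from zero and infinity. For non-integer $s$, the bound also holds with high probability for the realized errors of any two estimators, at a single mixing density. Explicit utilities attain the bound up to a constant, and neither assumption can be dropped. The proof rests on a topological minimax bound that requires no differentiability.

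**Key Words and Phrases:** Mixture distribution. Nonlinear inverse problem. Biased sample. Empirical pricing kernel. Minimax lower bound. Mean shift.

**AMS subject classification:** 62C20, 62G05, 62G07, 41A46.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from

$$p_f(x)=\frac{q(x)w(x;f)}{\int q(u)w(u;f)\,du},\tag{1}$$

where $q$ is a known density and the weight depends on an unknown $f$. Samples of this kind go back to Vardi (1985). In the empirical pricing kernel (EPK) model of Detlefsen, Härdle and Moro (2007), $f$ is the density of investor types and type $\xi$ has inverse utility $g(\cdot;\xi)$. The weight is

$$w(x;f)=\psi_f'\{\psi_f^{-1}(x)\},\qquad \psi_f(u)=\int g(u;\xi)f(\xi)\,d\xi.\tag{2}$$

There are two problems: to estimate the mixture, and to demix it, that is, to estimate $f$.

Ritov and Härdle (2007) (hereafter RH) found that similar families of utilities give very different demixing rates. For exponential utilities they obtained an almost parametric rate for $\psi_f$ and no polynomial rate for $f$. They argued that these two facts have a common cause, and called the trade-off an uncertainty principle. They did not formulate it as a general theorem. Our paper supplies that theorem.

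We measure the error in the mixture by the Hellinger distance, $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. For a class $\mathcal F$ put

$$D_n=n\inf_{\hat p}\sup_{f\in\mathcal F}\mathrm E_fH^2(\hat p,p_f),\qquad r_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E_f\|\hat f-f\|_1.$$

In a regular parametric model $D_n$ is of the order of the number of parameters, so we think of it as the degrees of freedom of the mixture. Assume that $p_f$ is continuous in $f$ and that the ratios $p_f/p_{f'}$ are uniformly bounded. For the Hölder class of Section 3, with smoothness $s$ in dimension $d$, we prove the following.

(i) For every $n$,

$$(1+D_n)^{s/d}\,r_n\ge c,\tag{3}$$

where $c$ depends on the model only through the bound on the ratios.

(ii) For non-integer $s$, the two errors are in conflict at the same $f$. For any two estimators there is an $f$ at which the corresponding product of realized errors is bounded below with high probability. In an identifiable model this holds along a subsequence of sample sizes at every $f$ outside a meagre set.

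(iii) There are EPK models with equality in (3), up to a constant, at every $n$. In these models $D_n$ can grow like any power of $\log n$ or any small power of $n$.

Thus a Hellinger risk of order $(\log n)^\gamma/n$ rules out demixing faster than $(\log n)^{-\gamma s/d}$. In the other direction, demixing at rate $n^{-\beta}$ rules out a Hellinger risk of smaller order than $n^{-1+\beta d/s}$. Neither statement requires any further knowledge of the model. We also determine the optimal trade-off, up to constants in its value and argument, for every compact solid class in $\ell_2$.

Rates for the two problems are usually derived one kernel at a time. See Fan (1991) and Lee and Kennedy (2026) for demixing, and Ghosal and van der Vaart (2001) and Kim (2014) for the mixture. For linear operators with known singular values or a link condition, both rates can be computed and compared (Cavalier, 2008; Chen and Reiss, 2011). Knapik and Salomond (2018) transfer upper bounds from the direct to the inverse problem through a modulus of continuity.

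The closest work in spirit is that of Mandache (2001) and Koch, Rüland and Salo (2021), who deduce instability of nonlinear inverse problems from the small metric entropy of the forward image. Entropy also determines many statistical rates (Yang and Barron, 1999). Counting points cannot by itself prove (3), however. We show that (3) is false without continuity, and that no prior chosen independently of the model can witness it.

The missing ingredient is topological. DeVore, Howard and Micchelli (1989) used the Borsuk–Ulam theorem to bound what can be recovered from $m$ exact continuous measurements; see also Cohen et al. (2022) and Siegel (2024). We have no such measurements. The model may be infinite dimensional and nowhere differentiable, and all we know is that it can be estimated well. We show that this forces a neighborhood of it to have no cohomology in high degrees. As far as we know, neither the resulting minimax bound nor (3) in this generality has appeared before.

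Section 2 gives the topological bound for parametric models. Section 3 applies it to mixtures and to the EPK, and Section 4 shows that the rates are attained and the assumptions needed. The two longer proofs are in the appendices.

## 2 The parametric problem: a lower bound without derivatives

All densities are with respect to a fixed $\sigma$-finite measure on a standard Borel space. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum of absolute values. Classes of mixing densities carry the $L_1$ metric. Consider the following assumptions.

**A1.** The map $f\mapsto p_f$ is continuous in the Hellinger distance.

**A2.** There is a $B\ge1$ such that $p_f\le Bp_{f'}$ for all $f,f'$.

Under A2, $\int(p_f-p_{f'})^2/p_{f'}\le4BH^2(p_f,p_{f'})$. Let $\mathrm P_f$ be the law of the whole sample, and put $\mu(f)=(4Bn\,p_f)^{1/2}\in L_2$. By the Cauchy–Schwarz inequality, for every event $E$,

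$$\mathrm P_f(E)^2\le \mathrm P_{f'}(E)\exp\|\mu(f)-\mu(f')\|^2.\tag{4}$$

An estimator $\hat p$ gives $\hat\mu=(4Bn\,\hat p)^{1/2}$, with $\|\hat\mu-\mu(f)\|^2=4BnH^2(\hat p,p_f)$.

Inequality (4) also holds when $\mathcal G(f)$ is observed in Gaussian white noise of level $\sigma$, with $\mu=\mathcal G/\sigma$. The next theorem uses only (4) and continuity. Let $S^m$ be the unit sphere of $\mathbb R^{m+1}$.

**Theorem 2.1** *Let $\Theta=\prod_jS^{m_j}$ be a finite or countable product, with $m_j\ge1$. Suppose that $\{\mathrm P_\theta:\theta\in\Theta\}$ satisfies (4) for a continuous map $\mu$ from $\Theta$ into a separable Hilbert space. Then for any estimators $\hat\mu$ and $\hat\theta_j$ there is a $\theta\in\Theta$ such that, for all $j$,*

$$\mathrm P_\theta\Big\{\|\hat\mu-\mu(\theta)\|^2\le\frac{m_j}{300}\ \text{ and }\ |\hat\theta_j-\theta_j|\le\frac15\Big\}\le e^{-m_j/300}.\tag{5}$$

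The proof is given in Appendix A. For a single sphere, the theorem says that a model in which an $m$-dimensional parameter can be even roughly located spends a constant multiple of $m$ degrees of freedom. The product form lets one $\theta$ serve all resolutions at once.

Cubes are more convenient than spheres in applications.

**Corollary 2.2** *There is an absolute constant $\kappa\in(0,1)$ with the following property. In Theorem 2.1, replace $\Theta$ by $\prod_j[-1,1]^{N_j}$, with $N_j\ge4$. Then for any estimators $\hat\mu$ and $\hat a_j$ there is a parameter $a$ such that, for all $j$,*

$$\mathrm P_a\big\{\|\hat\mu-\mu(a)\|^2\le\kappa N_j\ \text{ and }\ |\hat a_j-a_j|_1\le\kappa N_j\big\}\le e^{-\kappa N_j}.$$

*Proof.* By Kashin (1977), there is an absolute $\rho>0$ such that every $\mathbb R^N$ has a subspace of dimension $\lfloor N/2\rfloor$ on which $|v|_1\ge\rho\sqrt N|v|$. Let $Q$ be the orthogonal projection on this subspace. The polytope $Q[-1,1]^N$ has support function $|v|_1$, so it contains the ball of radius $\rho\sqrt N$.

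Triangulate the polytope, choose a preimage in the cube for each vertex, and extend affinely. This gives a continuous right inverse of $Q$. Hence there is a continuous map $a:S^m\to[-1,1]^N$ with $Qa(\theta)=\rho\sqrt N\theta$, where $m=\lfloor N/2\rfloor-1\ge N/5$.

Truncate $\hat a$ to the cube and put $\hat\theta=Q\hat a/(\rho\sqrt N)$. Then $|\hat\theta-\theta|^2\le2|\hat a-a|_1/(\rho^2N)$. Do this in each factor and apply Theorem 2.1. We may take $\kappa=\min(1/1500,\rho^2/50)$. □

**Corollary 2.3** *Let $\{p_a:a\in[-1,1]^N\}$ satisfy A1 and A2. Let $D_n$ be computed in this model or in a larger one. If $N\ge16B(1+D_n)/\kappa$, then every estimator satisfies*

$$\sup_a\mathrm E_a|\hat a-a|_1/N\ge\kappa/2.$$

*Proof.* Choose $\hat p$ with $n\mathrm E_aH^2(\hat p,p_a)\le1+D_n$ for all $a$. By Markov's inequality, $\|\hat\mu-\mu(a)\|^2>\kappa N$ has probability at most $1/4$. Also $e^{-\kappa N}<1/4$. At the $a$ given by Corollary 2.2, therefore, $|\hat a-a|_1>\kappa N$ with probability at least $1/2$. □

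The corollary resembles Assouad's lemma, but no hypothesis is made on the distances between neighboring distributions. Read backwards, it gives a Hellinger risk of at least $\{\kappa N/(16B)-1\}/n$ at every sample size at which the parameter can be estimated to a fixed accuracy.

## 3 Mixtures and the EPK: Model and the uncertainty principle

Write $s=\nu+\alpha$, with $\nu\ge0$ an integer and $0<\alpha\le1$. Let $[f]_s$ be the largest $\alpha$-Hölder constant of the partial derivatives of $f$ of order $\nu$. We consider

$$\mathcal F_s=\Big\{f:[0,1]^d\to[\tfrac12,\tfrac32]\ :\ \int f=1,\ [f]_s\le1\Big\}.$$

This class is compact in the uniform norm, so its uniform and $L_1$ topologies agree. Enlarging the class increases both $D_n$ and $r_n$, so (3) carries over to every larger class.

### 3.1 Two models

An ordinary mixture $p_f(x)=\int k(x;\xi)f(\xi)\,d\xi$ satisfies A1 and A2 on $\mathcal F_s$ for every kernel $k$. Indeed, $\|p_f-p_{f'}\|_1\le\|f-f'\|_1$, and $f\le3f'$ gives $B=3$.

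For the EPK, let $q$ be any Lebesgue density and let

$$g(u;\xi)=1+\int_0^u\dot g(v;\xi)\,dv,\qquad 0<\underline w\le\dot g\le\overline w<\infty,$$

where $\dot g$ is measurable. Kinks, such as those of switching utilities, are allowed. The weight (2) lies in $[\underline w,\overline w]$, so A2 holds with $B=(\overline w/\underline w)^2$.

To check A1, let $f_i\to f$. Then $\psi_{f_i}'\to\psi_f'$ uniformly and $\psi_{f_i}^{-1}\to\psi_f^{-1}$ locally uniformly. Approximate $\psi_f'$ in $L_1$, on a large interval, by a continuous function. Composition with any $\psi_{f_i}^{-1}$, or with $\psi_f^{-1}$, multiplies the approximation error by at most $\overline w$. Hence $w(\cdot;f_i)\to w(\cdot;f)$ in $L_1$ on every bounded interval. The weights are bounded, so they converge in $L_1(q)$, and A1 follows.

### 3.2 The principle

**Theorem 3.1** *Assume A1 and A2 on $\mathcal F_s$. There is a $c=c(s,d,B)>0$ such that the following hold.*

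*(i) For every $n$, $(1+D_n)^{s/d}r_n\ge c$.*

*(ii) Suppose that $s$ is not an integer. For every $n$ and any estimators $\hat p,\hat f$ there is an $f\in\mathcal F_s$ such that*

$$\mathrm P_f\Big[\{t+nH^2(\hat p,p_f)\}^{s/d}\,\|\hat f-f\|_1\le c\Big]\le e^{-t}\qquad\text{for all }t\ge1.$$

*(iii) Suppose that $s$ is not an integer and that $f\mapsto p_f$ is one-to-one. For any sequences of estimators $\hat p_n,\hat f_n$, every $f$ in a dense $G_\delta$ subset of $\mathcal F_s$ satisfies*

$$\limsup_{n\to\infty}\mathrm P_f\Big[\{nH^2(\hat p_n,p_f)\}^{s/d}\,\|\hat f_n-f\|_1>c\Big]=1.$$

The proof is given in Appendix B. Part (i) alone would allow the mixture to be hard to estimate at one $f$, and demixing to be hard at another. Parts (ii) and (iii) exclude this, even for estimators that adapt their resolution to the data.

The proofs of (i) and (ii) use only continuity and (4). They therefore apply to any continuous forward map $\mathcal G$ in Gaussian white noise, with $nH^2$ replaced by $\|\hat{\mathcal G}-\mathcal G(f)\|^2/\sigma^2$.

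### 3.3 Other losses

The principle also holds for estimation at a point, the loss used by RH. It holds for arbitrary mixing distributions too, under the Wasserstein distance $W_1$.

**Theorem 3.2** *(i) Assume A1 and A2 on $\mathcal F_s$. There are $c,C>0$, depending only on $s,d,B$, with the following property. Take any $N\ge C(1+D_n)$ points of $[0,1]^d$ that are at distance at least $\delta$ from each other and from the boundary. At one of them, the minimax mean absolute error for $f(\xi)$ is at least $c\delta^s$.*

*(ii) Consider an ordinary mixture with any kernel, and let the mixing distribution $F$ range over all probability measures on $[0,1]^d$. Then, for every $n$,*

$$(1+D_n)^{1/d}\,\inf_{\hat F}\sup_F\mathrm E_FW_1(\hat F,F)\ge c(d)>0.$$

*Proof.* Let $\chi$ be smooth and supported in the ball of radius $1/2$, with $\int\chi=0$ and $\chi(0)=\max|\chi|=1$. For points $\xi_i$ as in (i), put $\chi_i(\xi)=\chi\{(\xi-\xi_i)/\delta\}$.

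For (i), take $f_a=1+\varepsilon\delta^s\sum_ia_i\chi_i$, which is in $\mathcal F_s$ for a small $\varepsilon=\varepsilon(s,d)$. Estimators of the values $f(\xi_i)$ give $\hat a_i=\{\hat f(\xi_i)-1\}/(\varepsilon\delta^s)$. By Corollary 2.3, the average of their maximal risks is at least $\kappa\varepsilon\delta^s/2$.

For (ii), use a grid of $N\asymp\delta^{-d}$ points, and let $F_a$ have density $1+\frac12\sum_ia_i\chi_i$. This submodel satisfies A1 and A2 with $B=3$. Put $\hat a_i=2\int\chi_i\,d\hat F/\|\chi_i\|_2^2$. Every sum $\sum_i\pm\chi_i$ is $C/\delta$-Lipschitz, so $|\hat a-a|_1/N\le CW_1(\hat F,F_a)/\delta$. Apply Corollary 2.3 with $N$ of order $1+D_n$. □

## 4 Rates of convergence: attaining the bound

### 4.1 Utilities with the least possible uncertainty

Let $e_0=1,e_1,e_2,\dots$ be the orthonormal tensor Legendre polynomials on $[0,1]^d$, ordered by total degree, and put $f_l=\int fe_l$. Take $b_1\ge b_2\ge\dots>0$ with $\sum_llb_l\|e_l\|_\infty\le1/100$. Let $q$ be uniform on $[1,2]$, and let

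$$\dot g(u;\xi)=1+\sum_{l\ge1}b_le_l(\xi)\sin(2\pi lu).\tag{6}$$

Let $m_n$ be the smallest $m\ge1$ with $nb_m^2\le m^{1+2s/d}$.

**Theorem 4.1** *In the EPK model (6) on $\mathcal F_s$, for all $n$,*

$$1+D_n\asymp m_n,\qquad r_n\asymp m_n^{-s/d},$$

*with constants depending only on $s$ and $d$.*

*Proof.* Each $\psi_f$ maps $[0,1]$ onto $[1,2]$, with $|\psi_f'-1|\le0.01$ and $|\psi_f''|\le0.063$. For $f,h\in\mathcal F_s$ put

$$\tau^2=\int_0^1(\psi_f'-\psi_h')^2=\frac12\sum_{l\ge1}b_l^2(f_l-h_l)^2.$$

Then $|\psi_f^{-1}-\psi_h^{-1}|\le\tau/0.99$ on $[1,2]$. Write

$$w(\cdot;f)-w(\cdot;h)=(\psi_f'-\psi_h')\circ\psi_f^{-1}+\big(\psi_h'\circ\psi_f^{-1}-\psi_h'\circ\psi_h^{-1}\big).$$

The first term has $L_2[1,2]$ norm between $0.99\tau$ and $1.01\tau$, and the second has norm at most $0.064\tau$. The normalizing constant in (1) is $1+\int_0^1(\psi_f'-1)^2$, and it changes by at most $0.02\tau$. Hence $H(p_f,p_h)\asymp\|p_f-p_h\|_2\asymp\tau$.

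By Jackson's theorem, $\sum_{l\ge m}f_l^2\le Cm^{-2s/d}$. With $m=m_n$ this gives $\sum_{l\ge m}b_l^2f_l^2\le Cm/n$. In the metric $\tau$, the model is therefore within $C(m/n)^{1/2}$ of a space of dimension less than $m$. So for $\eta\ge C'(m/n)^{1/2}$, the part of the model in any Hellinger ball of radius $2\eta$ is covered by $e^{C'm}$ balls of radius $\eta$.

By Le Cam (1973) and Birgé (1983), this local entropy bound yields an estimator $\hat f\in\mathcal F_s$ with $\sup_f\mathrm E_fH^2(p_{\hat f},p_f)\le Cm/n$. If $m\ge2$, the minimality of $m$ gives

$$\mathrm E_f\|\hat f-f\|_2^2\le\frac{Cm}{nb_{m-1}^2}+Cm^{-2s/d}\le Cm^{-2s/d}.$$

For $m=1$ the last bound is trivial. Thus $1+D_n\le Cm_n$ and $r_n\le Cm_n^{-s/d}$. Theorem 3.1(i) turns each of these upper bounds into the matching lower bound for the other quantity. □

Since $\|e_l\|_\infty\le C\sqrt l$, we may take $b_l\propto l^{-\beta}$ for any $\beta>5/2$. This gives $m_n\asymp n^{1/(1+2\beta+2s/d)}$. The choice $b_l\propto\exp(-l^{1/\gamma})$ gives $m_n\asymp(\log n)^\gamma$.

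### 4.2 The best trade-off for a general class

Now let $f$ be a sequence of coefficients, and use the $\ell_2$ norm both in A1 and in the definition of $r_n$. A class $\mathcal F\subset\ell_2$ is *solid* if $f\in\mathcal F$ and $|h_l|\le|f_l|$ for all $l$ imply $h\in\mathcal F$. Ellipsoids, hyperrectangles, Besov bodies and sparse classes are solid. Convexity is not required.

Let $f_{(1)}\ge f_{(2)}\ge\cdots$ be the ordered values of $|f_l|$. The error of best $m$-term approximation is

$$\sigma_m=\sup_{f\in\mathcal F}\Big(\sum_{i>m}f_{(i)}^2\Big)^{1/2}.$$

**Theorem 4.2** *Let $\mathcal F\subset\ell_2$ be compact and solid. There are absolute constants $c,C>0$ such that the following hold.*

*(i) In every model satisfying A1 and A2, for every $n$ and every integer $m\ge CB(1+D_n)$, we have $r_n\ge c\,\sigma_m$.*

*(ii) For every $m\ge1$ there is a model (1), satisfying A1 and A2 with $B=3$, in which $D_n\le Cm$ for all $n$ and $\limsup_nr_n\le\sqrt2\,\sigma_m$.*

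*Proof.* (i) Take $f\in\mathcal F$ with $\sigma^2=\sum_{i>m}f_{(i)}^2>0$, and let $N=\lfloor m/2\rfloor$. We find $N$ disjoint blocks of coordinates, on each of which $f$ has squared norm at least $\sigma^2/m$. If $f_{(m)}^2\ge\sigma^2/m$, single coordinates will do. Otherwise, collect the tail greedily into blocks of squared norm between $\sigma^2/m$ and $2\sigma^2/m$.

Let $v_i$ be the restriction of $f$ to block $i$. By solidity, $f_a=\sum_ia_iv_i\in\mathcal F$ for all $a\in[-1,1]^N$. With $\hat a_i=\langle\hat f,v_i\rangle/\|v_i\|^2$,

$$\|\hat f-f_a\|\ge\frac{\sigma}{\sqrt m}|\hat a-a|\ge\frac\sigma2\,\frac{|\hat a-a|_1}N.$$

Corollary 2.3 gives $r_n\ge\kappa\sigma/4$.

(ii) Let $Sf$ be $f$ soft thresholded at the level $f_{(2m+1)}$. The map $S$ is continuous, $Sf$ has at most $2m$ nonzero entries, and

$$\|f-Sf\|^2=2mf_{(2m+1)}^2+\sum_{i>2m}f_{(i)}^2\le2\sigma_m^2.$$

Put $\Lambda_i(v)=\sum_{l\ge1}2^{-il}v_l$ for $i=1,\dots,4m$. By the Vandermonde determinant, $\Lambda$ is one-to-one on vectors with at most $2m$ nonzero entries. Let $q$ be uniform on $[0,1]$, and let

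$$w(x;f)=1+\varepsilon\sum_{i=1}^{4m}\Lambda_i(Sf)\sin(2\pi ix),$$

with $\varepsilon>0$ so small that $1/2\le w\le3/2$.

Estimate $p_f$ from its $4m$ empirical sine coefficients, and take a nearest member $p_{\tilde f}$ of the model. Its squared $L_2$ risk, and hence its squared Hellinger risk, is at most $Cm/n$. The map $\Lambda$ has a uniformly continuous inverse on the image of the compact set $S(\mathcal F)$. So $S\tilde f$ is uniformly consistent for $Sf$. □

Hence, for fixed $B\ge3$ and $D$ above a constant, the least demixing risk over all models and sample sizes with $D_n\le D$ lies between $c\,\sigma_{\lceil CD\rceil}$ and $\sqrt2\,\sigma_{\lfloor cD\rfloor}$.

### 4.3 The two assumptions are needed

Let $f^1,\dots,f^M$ be an $\eta$-net of $\mathcal F_s$ in $L_1$.

To see that A1 is needed, let $i(f)$ be the index of a net point nearest to $f$. Let $X$ be Bernoulli with success probability $1/4+i(f)/(2M)$. Then A2 holds with $B=3$, and $D_n\le1$. But $\limsup_nr_n\le\eta$, and $\eta$ is arbitrary.

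This example also explains why the proof is not Bayesian. Fix any prior on $\mathcal F_s$. By Lusin's theorem, the success probability can be changed on a set of prior mass at most $\eta$ so that it becomes continuous, with values in $[1/4,3/4]$. The new model satisfies A1 and A2 and has $D_n\le1$. Yet its Bayes risk of demixing is at most $3\eta+o(1)$.

To see that A2 is needed, take a continuous partition of unity $\chi_i$ on $\mathcal F_s$, with $\chi_i(f)=0$ unless $\|f-f^i\|_1<2\eta$. Fix $n>\lambda=\log(1/\eta)$. Let $X=i$ with probability $\lambda\chi_i(f)/n$, and $X=0$ otherwise. Then A1 holds, and the point mass at zero shows that $D_n\le2\lambda$. Any nonzero observation locates $f$, so $r_n\le2\eta+2e^{-\lambda}=4\eta$. The product in (3) tends to zero with $\eta$.

## A Appendix: Proof of Theorem 2.1

The proof has three steps. Good estimators force a net of the model to be sparse. A neighborhood of a sparse net has no cohomology in high degrees. Finally, such neighborhoods cannot cover a product of spheres.

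For the second step we use the mean shift map of Fukunaga and Hostetler (1975). Its interpretation as an EM step, and the formula for its Jacobian, are known (Carreira-Perpiñán, 2007). The removal of homology by a deformation that shrinks volumes is familiar in geometry (Lawson and Simons, 1973; Sha, 1986). The third step is the cup product argument of Lusternik and Schnirelmann.

Below, $\mathsf H^m$ denotes singular cohomology with real coefficients.

**Lemma A.1** *Let $k>0$, and let $x_1,\dots,x_N$ be points of a Euclidean space such that*

$$\sum_ie^{-|x_i-x_{i'}|^2}\le e^{2k}\qquad\text{for every }i'.\tag{7}$$

*Put $G(y)=\sum_ie^{-8|x_i-y|^2}$ and $W=\{y:G(y)>e^{-66k}\}$. Then:*

*(a) $W$ contains every point within $\sqrt{8k}$ of some $x_i$;*

*(b) every point of $W$ is within $\sqrt{17k}$ of some $x_i$;*

*(c) $\mathsf H^m(W)=0$ for every integer $m>272k$.*

*Proof.* At the points in (a), $G\ge e^{-64k}$, which proves (a).

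Given $y$, let $x_{i'}$ be a nearest point. Then $|x_i-x_{i'}|\le2|x_i-y|$ for all $i$, so (7) gives $\sum_ie^{-4|x_i-y|^2}\le e^{2k}$. Define the probabilities $\pi_i(y)=e^{-8|x_i-y|^2}/G(y)$. By Jensen's inequality, for $y\in W$,

$$\exp\Big\{4\sum_i\pi_i(y)|x_i-y|^2\Big\}\le\frac{\sum_ie^{-4|x_i-y|^2}}{G(y)}<e^{68k}.$$

Thus

$$\sum_i\pi_i(y)|x_i-y|^2<17k,\qquad y\in W,\tag{8}$$

which proves (b).

For (c), let $T(y)=\sum_i\pi_i(y)x_i$. Jensen's inequality gives, for any $y'$,

$$\log\frac{G(y')}{G(y)}\ge8\sum_i\pi_i(y)\big\{|x_i-y|^2-|x_i-y'|^2\big\}=8\big\{|T(y)-y|^2-|T(y)-y'|^2\big\}.$$

The right side is nonnegative when $y'$ is on the segment from $y$ to $T(y)$. So $T$ maps each superlevel set of $G$ into itself, and it is smoothly homotopic to the identity within $W$.

The Jacobian of $T$ is

$$16\sum_i\pi_i(y)\{x_i-T(y)\}\{x_i-T(y)\}^{\mathsf T}.$$

It is positive semidefinite, and by (8) its trace is below $272k$ on $W$. By the inequality of arithmetic and geometric means, the product of any $m$ of its eigenvalues is at most $\zeta=(272k/m)^m<1$. Hence $T$ multiplies $m$-dimensional volumes in $W$ by at most $\zeta$.

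Let $\omega$ be a closed $m$-form on $W$, and let $Z$ be a smooth $m$-cycle in $W$. All the iterates $T^tZ$ lie in the compact set $\{G\ge\min_ZG\}\subset W$, on which $\omega$ is bounded. By homotopy invariance,

$$\Big|\int_Z\omega\Big|=\Big|\int_{T^tZ}\omega\Big|\le C\zeta^t\longrightarrow0\qquad\text{as }t\to\infty.$$

All periods of $\omega$ therefore vanish, and (c) follows from de Rham's theorem. □

We turn to the theorem. Fix $j$, and write $m=m_j$ and $k=m/300$. Let $E_\theta$ be the event in (5), and let

$$F_j=\{\theta:\mathrm P_\theta(E_\theta)>e^{-k}\}.$$

We must show that the sets $F_j$ do not cover $\Theta$. Empty ones may be ignored.

*Step 1: a sparse net.* Put

$$x(\theta)=\big(\mu(\theta),\,5\sqrt k\,\theta_j\big),\qquad \hat x=\big(\hat\mu,\,5\sqrt k\,\hat\theta_j\big).$$

On $E_\theta$ we have $\|\hat x-x(\theta)\|^2\le2k$. Choose a maximal collection $\theta^1,\dots,\theta^N\in F_j$ whose images $x_i=x(\theta^i)$ are more than $\sqrt{8k}$ apart. It is finite because $x(\Theta)$ is compact. The events $E_{\theta^i}$ are disjoint. By (4), for each $i'$,

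$$1\ge\sum_i\mathrm P_{\theta^{i'}}(E_{\theta^i})\ge\sum_i\mathrm P_{\theta^i}(E_{\theta^i})^2\,e^{-\|x_i-x_{i'}\|^2}\ge e^{-2k}\sum_ie^{-\|x_i-x_{i'}\|^2}.$$

This is (7).

*Step 2: a neighborhood of $F_j$.* Let $V$ be the span of the vectors $\mu(\theta^i)$, and let $y(\theta)$ be the orthogonal projection of $x(\theta)$ on $V\times\mathbb R^{m+1}$. Apply Lemma A.1 in this finite-dimensional space, and put $O_j=y^{-1}(W)$. This set is open. It contains $F_j$, by the maximality of the net and part (a), since projection does not increase the distance to any $x_i$.

The second component of each $x_i$ has length $5\sqrt k>\sqrt{17k}$. By (b), the second component never vanishes on $W$, and normalizing it defines a continuous map $W\to S^m$. The composition $O_j\to W\to S^m$ is the coordinate map $\theta\mapsto\theta_j$.

Let $\gamma_j\in\mathsf H^{m}(\Theta)$ be the pullback of a generator of $\mathsf H^m(S^m)$ under the coordinate map. Since $m=300k>272k$, part (c) gives $\mathsf H^m(W)=0$. Therefore $\gamma_j$ restricts to zero on $O_j$.

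*Step 3: the neighborhoods do not cover.* Suppose that the $O_j$ cover $\Theta$. By compactness, those with $j$ in a finite set $J$ already do. Each $\gamma_j$ comes from a relative class in $\mathsf H^{m_j}(\Theta,O_j)$. The cup product of the $\gamma_j$, $j\in J$, then comes from

$$\mathsf H^*\Big(\Theta,\bigcup_{j\in J}O_j\Big)=\mathsf H^*(\Theta,\Theta)=0;$$

see Hatcher (2002, Section 3.2).

Now restrict this product to $\prod_{j\in J}S^{m_j}$, holding the other coordinates fixed. By the Künneth formula it generates the top cohomology, so it is not zero. This contradiction shows that some $\theta$ lies in no $F_j$. □

## B Appendix: Proof of Theorem 3.1

We first place a cube in $\mathcal F_s$ at each resolution. Take a compactly supported tensor product wavelet of class $C^{\nu+1}$ (Daubechies, 1988). After a dyadic rescaling we obtain a function $\phi$, supported in $[0,1]^d$ and with integral zero, such that

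$$\phi_{jl}(\xi)=\phi(2^j\xi-l),\qquad j\ge2,\quad l\in\{0,\dots,2^j-1\}^d,$$

are mutually orthogonal. Level $j$ consists of $N_j=2^{jd}$ functions supported in different dyadic cubes. For a set $J$ of levels and $|a_{jl}|\le1$, put

$$h_a=\varepsilon\sum_{j\in J}2^{-js}\sum_la_{jl}\phi_{jl}.$$

The increment between $\xi$ and $\xi'$ of a derivative of order $\nu$ of the level $j$ term is at most

$$C\varepsilon\min\big\{2^{-j\alpha},\ 2^{j(1-\alpha)}|\xi-\xi'|\big\}.$$

Each such bound is at most $C\varepsilon|\xi-\xi'|^\alpha$. If $\alpha<1$, the same is true of their sum over $j$, with a larger $C$. We can therefore fix $\varepsilon=\varepsilon(s,d)$ so that $\|h_a\|_\infty\le1/2$ and $[h_a]_s\le1/2$ whenever $J$ is a single level or $s$ is not an integer. The map $a\mapsto h_a$ is continuous from the product topology to the uniform norm.

Given a density $f_0$, let $f_a=f_0+h_a$. An estimator $\hat f$ gives

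$$\hat a_{jl}=\frac{\int(\hat f-f_0)\phi_{jl}}{\varepsilon2^{-js}\|\phi_{jl}\|_2^2}.$$

By orthogonality and the disjointness of the supports,

$$|\hat a_j-a_j|_1\le C_1N_j^{1+s/d}\,\|\hat f-f_a\|_1,\qquad C_1=C_1(s,d).\tag{9}$$

*Proof of (i).* Take $f_0=1$ and $J=\{j\}$, where $j\ge2$ is the smallest level with $N_j\ge16B(1+D_n)/\kappa$. Corollary 2.3 and (9) give $r_n\ge\kappa N_j^{-s/d}/(2C_1)$. Since $N_j\le CB(1+D_n)$, this proves (i).

*Proof of (ii).* Take $f_0=1$ and $J=\{2,3,\dots\}$, and write $Y=4BnH^2(\hat p,p_f)$. By Corollary 2.2 and (9), there is an $f=f_a$ at which the events

$$A_j=\big\{Y\le\kappa N_j\ \text{ and }\ \|\hat f-f\|_1\le(\kappa/C_1)N_j^{-s/d}\big\}\tag{10}$$

satisfy $\mathrm P_f(A_j)\le e^{-\kappa N_j}$ for all $j$.

Let $t\ge1$. The union of the $A_j$ with $\kappa N_j\ge2t$ has probability at most $e^{-2t}/(1-e^{-2t})\le e^{-t}$. Outside this union, consider the smallest $j\ge2$ with $\kappa N_j\ge\max(2t,Y)$. Since $A_j$ does not occur,

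$$\|\hat f-f\|_1>(\kappa/C_1)N_j^{-s/d}.$$

By the minimality of $j$, $N_j\le CB\{t+nH^2(\hat p,p_f)\}$. This proves (ii).

*Proof of (iii).* Let $\Pi_n(f)=\{nH^2(\hat p_n,p_f)\}^{s/d}\|\hat f_n-f\|_1$, and put

$$c=\frac{\kappa}{C_1}\Big(\frac{\kappa}{2^{d+2}B}\Big)^{s/d}.$$

Let $U_K$ be the set of $f\in\mathcal F_s$ such that $\mathrm P_f\{\Pi_n(f)>c\}>1-1/K$ for some $n\ge K$. For each sample, $\Pi_n(f)$ is continuous in $f$, and $\mathrm P_f$ is continuous in total variation. By Fatou's lemma, $U_K$ is open. By Baire's theorem, it suffices to show that it is dense.

Smooth densities $f_0$ with $1/2<f_0<3/2$ and $[f_0]_s<1$ are dense in $\mathcal F_s$. To obtain them, contract the argument slightly toward the center of the cube, mollify, correct the integral by adding a constant, and shrink toward $1$. Fix such an $f_0$, and let $J=\{i,i+1,\dots\}$.

For large $i$, all the $f_a$ are uniformly close to $f_0$, and they belong to $\mathcal F_s$. To check the Hölder condition, choose $\delta$ so small that the Hölder quotients of $f_0$ are at most $1/2$ when $|\xi-\xi'|\le\delta$. This is possible because $\alpha<1$. For $|\xi-\xi'|>\delta$, the quotients of $h_a$ are at most $C2^{-i\alpha}\delta^{-\alpha}$, which is eventually below $1-[f_0]_s$. We also take $i$ so large that $\sum_{j\ge i}e^{-\kappa N_j}<1/(2K)$.

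The model is compact in $L_1$, so $p_f$ has a uniformly consistent estimator within the model (Yatracos, 1985). The inverse of $f\mapsto p_f$ is uniformly continuous, so $f$ has a uniformly consistent estimator $\tilde f_n$. Construct $\hat a_i$ from $\tilde f_n$, and construct $\hat a_j$ from $\hat f_n$ for $j>i$. Choose $n\ge K$ so large that, for every $a$, the event $|\hat a_i-a_i|_1>\kappa N_i$ has probability less than $1/(2K)$.

Corollary 2.2 now gives an $f=f_a$ at which, with probability greater than $1-1/K$, we have $Y>\kappa N_i$ and none of the events (10) with $j>i$ occurs. On this event, the smallest $j$ with $Y\le\kappa N_j$ exceeds $i$. It satisfies $N_j<2^dY/\kappa$ and $\|\hat f_n-f\|_1>(\kappa/C_1)N_j^{-s/d}$. Hence $\Pi_n(f)>c$, and $f\in U_K$.

The theorem follows with the smallest of the three constants. □

## REFERENCES

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

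Carreira-Perpiñán, M. Á. (2007). Gaussian mean-shift is an EM algorithm. *IEEE Trans. Pattern Anal. Mach. Intell.* **29**, 767–776.

Cavalier, L. (2008). Nonparametric statistical inverse problems. *Inverse Problems* **24**, 034004.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* **27**, 497–521.

Cohen, A., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.* **22**, 607–648.

Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* **41**, 909–996.

Detlefsen, K., Härdle, W. K. and Moro, R. A. (2007). Empirical pricing kernels and investor preferences. SFB 649 Discussion Paper 2007-017.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63**, 469–478.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

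Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* **21**, 32–40.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press, Cambridge.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41**, 334–351.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802–1818.

Knapik, B. and Salomond, J.-B. (2018). A general approach to posterior contraction in nonparametric inverse problems. *Bernoulli* **24**, 2091–2121.

Koch, H., Rüland, A. and Salo, M. (2021). On instability mechanisms for inverse problems. *Ars Inveniendi Analytica*, Paper No. 7.

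Lawson, H. B. and Simons, J. (1973). On stable currents and their application to global problems in real and complex geometry. *Ann. of Math.* **98**, 427–450.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Mandache, N. (2001). Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* **17**, 1435–1444.

Ritov, Y. and Härdle, W. K. (2007). From animal baits to investors' preference: Estimating and demixing of the weight function in semiparametric models for biased samples. SFB 649 Discussion Paper 2007-024. Revised version in *Statistica Sinica* **20** (2010), 771–785.

Sha, J.-P. (1986). $p$-convex Riemannian manifolds. *Invent. Math.* **83**, 437–447.

Siegel, J. W. (2024). Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. arXiv:2402.04407.

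Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13**, 178–203.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564–1599.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774.
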